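# On the graphical meaning of differential imsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential imset is the difference of the standard imsets of two Bayesian network (BN) structures. It can be written through elementary imsets in many ways. We ask how far such an expression can be carried out on graphs, by inserting and removing arrows and reversing covered ones. First, the pairs of variables named in an expression always suffice: one graph can be turned into the other by editing only those pairs. Second, the same holds, separately, for the sets of variables on which the terms live. Third, the number of terms need not suffice: two pairs of structures over $11k$ variables can have the same differential imset, while one needs at most $18k$ edits and the other at least $20k$. Finally, if each of the $n$ variables lies in at most $D$ of the named pairs, then $O(Dn)$ edits suffice, however long the expression is. This order is optimal, and attaining it may require editing other pairs.

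*Keywords:* Standard imset; Differential imset; Inclusion neighborhood; Covered arrow

## 1. Motivation

Studený and Vomlel [10] describe the step from a BN structure $G$ to a BN structure $H$ by the *differential imset* $u_G-u_H$. Their Lemma 3 writes it as a signed sum of at most $\binom n2$ elementary imsets, where $n$ is the number of variables. The proof reads the sum off a path of inclusion neighbors, and their catalogue records differential imsets by such sums.

This paper asks about the opposite direction. *Given an expression of $u_G-u_H$ through elementary imsets, how much of it can be realized by a path from $G$ to $H$?* A term $u_{\langle a,b|C\rangle}$ names a pair $\{a,b\}$, lives on the set $\{a,b\}\cup C$, and suggests one step. We decide for each of these three features whether it can always be realized.

The closest earlier results are Chickering's. Equivalent graphs are joined by covered reversals [1]. If one model is included in the other, covered reversals and edits of a single sign suffice [2]. Our Theorem 1 extends the former result, together with the Verma–Pearl criterion [12], to graphs that are equivalent only outside an arbitrary set of pairs.

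The length of a shortest path of inclusion neighbors has been studied as the *model-oriented distance* by Taeb, Guo and Henckel [11]. They, and Kang et al. [4], give bounds and search algorithms, and [4] has exact results for polytrees. Theorem 3 shows that this distance is not a function of the differential imset. Theorem 4 replaces the quadratic bound of [10] by $O(Dn)$ when each variable lies in at most $D$ of the named pairs. Walks along arbitrary edges of the imset polytope are a different matter; for them see [5,8].

## 2. Basic concepts

### 2.1. Imsets

Throughout, $N$ is a set of $n$ variables and $G,H$ are acyclic directed graphs over $N$. We abbreviate $\{a,b\}$ by $ab$, and similarly for larger sets. The *standard imset* of $G$ and the *elementary imsets* [9] are

$$u_G=\delta_N-\delta_\emptyset+\sum_{i\in N}\big(\delta_{\mathrm{pa}_G(i)}-\delta_{\{i\}\cup \mathrm{pa}_G(i)}\big),$$

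$$u_{\langle a,b|C\rangle}=\delta_{ab\cup C}+\delta_C-\delta_{\{a\}\cup C}-\delta_{\{b\}\cup C}.$$

We call $ab$ the *pair* and $ab\cup C$ the *scope* of $u_{\langle a,b|C\rangle}$. An *expression* of $w=u_G-u_H$ is a representation of $w$ as a real linear combination of elementary imsets.

For $|S|\ge2$ put $L(u)(S)=\sum_{T\supseteq S}u(T)$, as in [10]. The *characteristic imset* $c_G=1-L(u_G)$ is a zero-one vector, and

$$c_G(S)=1\iff S\setminus\{i\}\subseteq \mathrm{pa}_G(i)\ \text{ for some } i\in S; \tag{1}$$

see [3]. In any ordering consonant with $G$, only the last node of $S$ can serve as $i$. Directly from the definitions, $L(w)=c_H-c_G$ and

$$L(u_{\langle a,b|C\rangle})(S)=\begin{cases}1&\text{if } ab\subseteq S\subseteq ab\cup C,\\ 0&\text{otherwise.}\end{cases} \tag{2}$$

### 2.2. Transformations

An arrow $a\to b$ is *covered* if $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$. Reversing it preserves acyclicity and the standard imset. An *edit* inserts or removes one arrow $a\to b$. If $C$ is the set of the other parents of $b$, it changes the standard imset by $\mp u_{\langle a,b|C\rangle}$. We speak of the pair and the scope of the edit accordingly.

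A *transformation* from $G$ to $H$ is a sequence of covered reversals and edits that leads from $G$ to $H$ through acyclic graphs. Let $\mathrm{dist}(G,H)$ be the least number of edits in a transformation. By the results of [1,2] quoted above, this is the distance in the inclusion neighborhood graph.

Every transformation yields an expression, with one term for each edit. By (2), the value $c(S)$ can change during a transformation only when a pair inside $S$ is edited.

## 3. A sorting procedure

Our general constructions all use one procedure. The idea of passing between two orderings by adjacent transpositions, covering arrows on the way, is found in [1,6,7]. What we need is the freedom to choose the parent set at each reversal, together with an account of the cost.

Fix linear orders $<_G$ and $<_H$ on $N$ consonant with $G$ and $H$. An *inversion* is an ordered pair $(x,y)$ with $x<_Gy$ and $y<_Hx$. For an inversion, and also for $x=y$, put

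$$Z(x,y)=\{z:\ z<_Hx,\ z<_Gy\},$$

$$Z_G(x,y)=Z(x,y)\cap \mathrm{pa}_G(y),\qquad Z_H(x,y)=Z(x,y)\cap \mathrm{pa}_H(x).$$

The set $Z(x,y)$ grows with $x$ (in $<_H$) and with $y$ (in $<_G$).

Suppose that some inversions $(x,y)$ with $x\to y$ in $G$ and $y\to x$ in $H$ have been *selected*, each with a set $C(x,y)\subseteq Z(x,y)$.

For fixed $y$ and $z$, list the selected inversions $(x,y)$ with $z\in Z(x,y)$ in the $<_H$-order of $x$. A *run* is a maximal block of consecutive entries with $z\in C(x,y)\,\triangle\, Z_G(x,y)$. Its pair is $yz$.

Symmetrically, for fixed $x$ and $z$, list the selected inversions $(x,y)$ with $z\in Z(x,y)$ in the $<_G$-order of $y$. A maximal block with $z\in C(x,y)\,\triangle\, Z_H(x,y)$ is also a run. Its pair is $xz$.

**Lemma 1** (sorting). *There is a transformation from $G$ to $H$ whose edits are the following.*

- *(a) For each $x$, the removals of $z\to x$ for $z\in Z_G(x,x)\setminus Z_H(x,x)$, and then the insertions of $z\to x$ for $z\in Z_H(x,x)\setminus Z_G(x,x)$.*
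- *(b) For each unselected inversion $(x,y)$, the removal of $x\to y$ if it is in $G$, and then the insertion of $y\to x$ if it is in $H$.*
- *(c) For each run, two edits of its pair.*

*If there are no runs, each removal has its scope inside $Z_G(x,y)\cup\{x,y\}$ and each insertion inside $Z_H(x,y)\cup\{x,y\}$, where $y=x$ in case (a).*

**Proof.** Start with the order $<_G$ and give the nodes *turns*, from the $<_H$-last to the $<_H$-first. In its turn, $x$ moves to the right, one place at a time, past all nodes that have not yet had their turn. At the start of its turn the predecessors of $x$ form the set $Z(x,x)$. It passes $y$ exactly when $(x,y)$ is an inversion, and the nodes preceding both then form $Z(x,y)$. The final order is $<_H$.

The *default* parents of a node $v$ are its current predecessors that lie in $\mathrm{pa}_G(v)$, until its turn begins. From then on they are its current predecessors that lie in $\mathrm{pa}_H(v)$. The default graph is initially $G$ and finally $H$. It changes by (a) when a turn begins, and as described in (b) at each transposition. This also gives the claim about scopes.

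Now consider a run for fixed $y$ and $z$. Change the status of the arrow $z\to y$ just before the first transposition of the run, and change it back just after the last. In between, $z$ precedes $y$ and the turn of $y$ has not begun. Treat the runs for fixed $x$ and $z$ in the same way. They lie within the turn of $x$, after step (a), and $z$ precedes $x$ throughout. These changes therefore never concern an arrow handled at the same time by (a) or (b).

At a selected inversion, $x$ now has the parent set $C(x,y)$ and $y$ has the parent set $C(x,y)\cup\{x\}$. So a covered reversal replaces the two edits in (b). Every graph obtained is consonant with the current order, hence acyclic. □

## 4. What can be realized

### 4.1. Pairs

Let $\Sigma$ be a set of pairs of variables. Call a set *free* if it contains no pair from $\Sigma$.

**Theorem 1.** *The following conditions are equivalent.*

- *(i) The imset $u_G-u_H$ has an expression with all pairs in $\Sigma$.*
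- *(ii) $c_G(S)=c_H(S)$ for every free set $S$ with two or three elements.*
- *(iii) There is a transformation from $G$ to $H$ that edits only pairs in $\Sigma$.*

Condition (ii) says that $G$ and $H$ have the same adjacencies on free pairs and the same immoralities on free triples. When the conditions hold, we call $\Sigma$ *admissible*.

**Proof.** The implication (iii)⇒(i) was noted in Section 2.2, and (i)⇒(ii) follows from (2).

Assume (ii). Write $a\sim b$ if $ab\notin\Sigma$ and $a,b$ are adjacent in $G$, equivalently in $H$. An inversion $(x,y)$ with $x\sim y$ will be called a *crossing*.

Let $(x,y)$ be a crossing and $z\in Z(x,y)$. In the triple $xyz$, the node $y$ is $<_G$-last and $x$ is $<_H$-last. By (1), $c_G(xyz)=1$ iff $z\in Z_G(x,y)$, and $c_H(xyz)=1$ iff $z\in Z_H(x,y)$. Hence (ii) gives the rule

$$(x,y)\text{ a crossing},\quad z\in Z(x,y),\quad xz,\,yz\notin\Sigma\quad\Longrightarrow\quad (z\sim x\iff z\sim y). \tag{3}$$

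Select all crossings, with

$$C(x,y)=\{z\in Z_G(x,y):\ yz\notin\Sigma\}\ \cup\ \{z\in Z_H(x,y):\ yz\in\Sigma\}.$$

If $z\in C\triangle Z_G$, then $yz\in\Sigma$. If $z\in C\triangle Z_H$, then $yz\notin\Sigma$ and $z\in Z_G\triangle Z_H$, so $xz\in\Sigma$ by (3). Thus the pair of every run is in $\Sigma$.

An edit of type (a) in Lemma 1 concerns a pair adjacent in only one of the graphs. An edit of type (b) concerns an inversion that is adjacent in some graph but is not a crossing. Both kinds of pairs belong to $\Sigma$. □

**Corollary 1.** *The following three numbers are equal:*

- *the least number of distinct pairs in an expression of $u_G-u_H$;*
- *the least number of distinct pairs edited in a transformation from $G$ to $H$;*
- *the least number of pairs such that every two- or three-element set on which $c_G$ and $c_H$ differ contains one of them.*

*Computing this number $t$ is NP-hard. If all parent sets in $G$ and $H$ have at most $p$ elements, then $t\le \mathrm{dist}(G,H)\le(8p+2)\,t$.*

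**Proof.** The equalities restate Theorem 1.

Given an undirected graph $\Gamma$, orient its complement acyclically and add a node $o$. Let all arrows at $o$ point to $o$ in $G$ and away from $o$ in $H$. Among pairs and triples, $c_G$ and $c_H$ differ exactly on the sets $oab$ with $ab$ an edge of $\Gamma$. A chosen pair $ab$ can be replaced by $oa$, so $t$ is the vertex cover number of $\Gamma$.

For the last claim, use the transformation from the proof of Theorem 1. Each node lies in at most $2p$ crossings, so each pair of $\Sigma$ has at most $4p$ runs. It also receives at most two edits of types (a) and (b). □

### 4.2. Scopes

**Theorem 2.** *There is a transformation from $G$ to $H$ that edits each pair at most twice, and in which every scope is contained in a set $S$ with $(u_G-u_H)(S)\ne0$.*

*Consequently, for any class $\mathcal D\subseteq\mathcal P(N)$ closed under subsets, $u_G-u_H$ has an expression with all scopes in $\mathcal D$ iff some transformation has all scopes in $\mathcal D$.*

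**Proof.** Select the inversions with $x\to y$ in $G$, $y\to x$ in $H$ and $Z_G(x,y)=Z_H(x,y)$. Let $C(x,y)$ be this common set. There are no runs, so each pair is edited at most twice.

If $c_G(T)\ne c_H(T)$, then $L(w)(T)\neq 0$, so $T$ is contained in a set $S$ with $w(S)\ne0$. It therefore suffices to place every scope inside such a $T$. By symmetry we consider removals only. Put

$$F=Z_G(x,y)\cup\{x,y\},\qquad F'=Z_H(x,y)\cup\{x,y\}.$$

The scope lies in $F$, and $c_G(F)=1$. If $c_H(F)=0$, take $T=F$.

Otherwise, since $x$ is $<_H$-last in $F$, we have $F\setminus\{x\}\subseteq \mathrm{pa}_H(x)$. This is impossible in case (a), where some node of $Z_G(x,x)$ is not in $Z_H(x,x)$. In case (b) it gives $y\to x$ in $H$ and $Z_G\subseteq Z_H$. The inclusion is strict because the inversion is unselected. Then $c_H(F')=1$ and $c_G(F')=0$, and we take $T=F'\supseteq F$.

For the consequence, note that an expression with scopes in $\mathcal D$ vanishes outside $\mathcal D$. □

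For instance, if some expression uses only conditioning sets of size at most $k$, then so does some path of inclusion neighbors, however large the parent sets are.

**Remark.** Theorems 1 and 2 cannot be merged. Let $G$ contain $z\to x\to y\leftarrow z'$ and let $H$ contain $z\to x\leftarrow y\leftarrow z'$. In both graphs, let two further non-adjacent nodes $r,r'$ be the parents of $z$ and of $z'$. Then

$$u_G-u_H=u_{\langle y,z|x\rangle}-u_{\langle y,z|\emptyset\rangle}-u_{\langle x,z'|y\rangle}+u_{\langle x,z'|\emptyset\rangle}.$$

Suppose that only $yz$ and $xz'$ are edited. Then the immorality $r\to z\leftarrow r'$ persists and $c(rzx)$ stays $0$, so $z\to x$ persists. Likewise $z'\to y$ persists. When the edge $xy$ is reversed, both of its ends must have the parents $z$ and $z'$. So $c(xyzz')$ has changed from $0$ to $1$, and by (2) some scope had at least four elements.

## 5. The number of edits

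### 5.1. The distance is not determined

**Theorem 3.** *For every $k\ge1$ there are graphs $G,H,G',H'$ over $11k$ variables with*

$$u_G-u_H=u_{G'}-u_{H'},\qquad \mathrm{dist}(G,H)\le18k,\qquad \mathrm{dist}(G',H')\ge20k.$$

*In particular, $u_{G'}-u_{H'}$ is a signed sum of fewer elementary imsets than any path from $G'$ to $H'$ provides.*

**Proof.** A transformation restricts to a transformation of induced subgraphs. So the general case follows from the case $k=1$ by taking disjoint copies.

Let $A=\{a_1,a_2\}$, $B=\{b_1,\dots,b_4\}$ and $Q=\{q_1,q_2\}$, and add three nodes $x,y,z$. All four graphs contain $b_i\to b_j$ for $i<j$ and $q_1\to q_2$. With an arrow between sets standing for all arrows between their members, the remaining arrows are

$$G:\quad A\to Q,\quad z\to Q,\quad A\to B,\quad B\to Q,\quad B\to x,$$

$$H:\quad A\to Q,\quad z\to Q,\quad z\to B,\quad Q\to B,\quad x\to B.$$

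To obtain $G'$ and $H'$, add $x\to y\to z$ to both. The orders $A,B,x,y,z,Q$ and $A,x,y,z,Q,B$ show acyclicity. The terms belonging to $y$ and $z$ cancel in both differential imsets, so these imsets are equal.

*The upper bound.* A complete subgraph whose nodes have the same outside parents can be reordered by covered reversals. Starting from $G$, proceed as follows.

1. Insert $z\to B$ and move $Q$ in front of $B$.
2. Remove $A\to B$.
3. Insert $z\to x$ and $Q\to x$, and move $x$ in front of $B$.
4. Remove $z\to x$ and $Q\to x$.

This leads to $H$ with $4+8+3+3=18$ edits.

*The lower bound.* Suppose that a transformation from $G'$ to $H'$ has fewer than 20 edits. The 12 pairs joining $B$ to $A\cup\{z\}$ are edited an odd number of times, and all other pairs an even number of times. Define the *excess* of a pair edited $e$ times as $\lfloor e/2\rfloor$. The total excess is at most 3.

Hence, for some $b\in B$, none of the pairs $bq_1,bq_2,bx$ is edited. Since $c(bq_ix)$ changes from 0 to 1, both $q_1x$ and $q_2x$ have positive excess. At most one further pair has positive excess.

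We can therefore choose $a\in A$, $b\in B$ and $q\in Q$ so that, inside $\{a,b,q,x,z\}$, only $qx$ and $xz$ may have positive excess. Thus $ab$ is removed once, $bz$ is inserted once, and $aq,qz,bq,bx,ax,az$ are never edited. The values $c(aqz)=1$ and $c(abx)=0$ in $G'$ now show:

- the arrows $a\to q\leftarrow z$ are always present;
- whenever $a\to b$ is present, so is $b\to x$.

Let $t_1$ be the time of the last reversal of the edge $bq$. The reversal is covered, so at that time $a\to b\leftarrow z$, and hence $b\to x$. From then on we have $z\to q\to b$, which forces $z\to b$.

Since $x\to b$ in $H'$, the arrow $b\to x$ is reversed at a time $t_2>t_1$. This requires $z\to x$. So $xz$ is the third pair of positive excess. It is inserted exactly once, is present at $t_2$, and is removed afterwards. No pair containing $y$ is ever edited.

Consequently $c(bxy)=0$ throughout, and $c(xyz)=0$ until $xz$ is inserted. This gives:

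$$\text{before } xz \text{ is inserted,}\quad b\to x \text{ implies } x\to y\to z. \tag{4}$$

Let $t_0<t_1$ be the time at which $bz$ is inserted. No pair inside $abz$ is edited between $t_0$ and $t_1$. So just after $t_0$ we have $a\to b\leftarrow z$, and hence $b\to x$. By (4) and acyclicity, $xz$ was inserted at an earlier time $t'$. It is still present at $t_0$, and acyclicity makes it $z\to x$.

So the immorality $b\to x\leftarrow z$ exists just before $t_0$. No pair inside $bxz$ is edited between $t'$ and $t_0$, so the immorality exists already just after $t'$. Thus $z\to x$ was inserted while $b\to x$ was present. By (4), this closed the cycle $x\to y\to z\to x$, a contradiction. □

**Remark.** Geometric neighborhood is not determined by the differential imset either. Over $\{a,b,c,d\}$, let $G$ have only the arrow $a\to b$ and $H$ only the arrow $c\to d$. They are opposite vertices of a parallelogram of standard imsets, so they are not geometric neighbors.

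Adding $b\to c$ and $d\to a$ to both graphs preserves the differential imset. Fixing all characteristic coordinates except those of $ab$ and $cd$ defines a face containing the two new structures. This face is a triangle, because a chordless four-cycle always has an immorality. So the new structures are geometric neighbors.

### 5.2. An upper bound

Although the terms of an expression cannot always be traded for edits one for one, its pairs alone control the distance.

**Theorem 4.** *Let $D\ge1$ be an integer. If $u_G-u_H$ has an expression in which each variable belongs to at most $D$ distinct pairs, then*

$$\mathrm{dist}(G,H)\le 281\,Dn.$$

Nothing is assumed about the number of terms, the coefficients or the parent sets. We have not tried to optimize the constant.

Let $\Sigma$ be the set of pairs of the expression. We use the relation $\sim$, the crossings and the rule (3) from the proof of Theorem 1. Put $r=4D$.

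For a crossing $(x,y)$, let $x=x_1<_Hx_2<_H\cdots$ list all $x'\ge_Hx$ for which $(x',y)$ is a crossing. Let $y=y_1<_Gy_2<_G\cdots$ list all $y'\ge_Gy$ for which $(x,y')$ is a crossing. Every $(x_i,y_j)$ is an inversion, and $Z(x,y)\subseteq Z(x_i,y_j)$. Call the crossing $(x,y)$

- *short* if the first list has fewer than $r$ entries or the second has fewer than $2r$;
- *full* if it is not short and, for all $i,j\le r$, either $x_i\sim y_j$ or $x_iy_j\in\Sigma$;
- *broken* otherwise.

We shall show that few crossings fail to be full, and that the full ones can be reversed cheaply.

Call $(y,y')$ a *close pair* if $y<_Gy'$, $yy'\notin\Sigma$, and there is a node $x$ with the following property: both $(x,y)$ and $(x,y')$ are crossings, and fewer than $2r$ crossings $(x,v)$ have $y<_Gv<_Gy'$.

**Lemma 2.** *There are at most $19Dn$ close pairs.*

**Proof.** Let $x$ witness that $(y,y')$ is close. Since $y\in Z(x,y')$ and $y\sim x$, rule (3) gives $y\sim y'$. Put

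$$V=\{v:\ y<_Gv<_Gy',\ \ v<_Hx,\ \ v\sim y'\}.$$

By (3), for each $v\in V$ either $xv\in\Sigma$ or $(x,v)$ is a crossing. Hence $|V|<2r+D$.

Suppose that $y<_Hy'$. Then $y$ belongs to the set $\{v\in Z(y',y'):v\sim y'\}$, which depends on $y'$ only. All members of this set that are $<_G$-later than $y$ lie in $V$. So, given $y'$, there are at most $2r+D$ choices of $y$.

Suppose that $y'<_Hy$. Then $(y,y')$ is a crossing. If $(y,v)$ is a crossing with $v<_Gy'$, then $v\in Z(y,y')$. By (3), either $vy'\in\Sigma$ or $v\in V$. There are fewer than $2r+2D$ such $v$. So, given $y$, there are at most $2r+2D$ choices of $y'$.

The total is at most $(4r+3D)n=19Dn$. □

**Lemma 3.** *At most $69Dn$ crossings are not full.*

**Proof.** At most $3rn=12Dn$ crossings are short.

Let $(x,y)$ be broken. Choose $i,j\le r$ such that $x_iy_j\notin\Sigma$ and $x_i,y_j$ are not adjacent. Among $y_{r+1},\dots,y_{2r}$, at least $r-2D=2D$ nodes $y'$ satisfy $yy'\notin\Sigma$ and $y_jy'\notin\Sigma$. Fix one of them. Then $(y,y')$ is a close pair, and (3) at $(x,y')$ gives $y_j\sim y'$.

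Let $x'>_Hx_r$ be such that both $(x',y)$ and $(x',y')$ are crossings. We claim that $x'x_i\in\Sigma$ or $x'y_j\in\Sigma$. If not, apply (3) three times:

1. At $(x',y')$ it gives $y_j\sim x'$, so $(x',y_j)$ is a crossing.
2. At $(x',y)$ it gives $x_i\sim x'$.
3. At $(x',y_j)$ it gives $x_i\sim y_j$, contrary to the choice of $i$ and $j$.

So there are at most $2D$ such nodes $x'$. Hence $x$ is among the $r+2D=6D$ last nodes, in $<_H$, that form crossings with both $y$ and $y'$.

Each broken crossing thus yields at least $2D$ close pairs, and each close pair arises from at most $6D$ broken crossings. By Lemma 2 there are at most $57Dn$ broken crossings. □

**Proof of Theorem 4.** We apply Lemma 1, selecting the full crossings.

Let $(x,y)$ be full and $z\in Z(x,y)$. From each of the sets $\{x_1,\dots,x_r\}$ and $\{y_1,\dots,y_r\}$, delete the nodes $v$ with $vz\in\Sigma$. The remaining sets $X$ and $Y$ have at least $3D$ elements each.

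Every node of one set forms crossings with all but at most $D$ nodes of the other. So any two nodes of $X$ have a common partner in $Y$, and every node of $Y$ has a partner in $X$. The crossings between $X$ and $Y$ therefore form a connected graph. By (3), either $z\sim v$ for all $v\in X\cup Y$ or $z\sim v$ for none. Put $z$ into $C(x,y)$ in the first case only.

If $yz\notin\Sigma$, then $y\in Y$, so $C(x,y)$ and $Z_G(x,y)$ agree at $z$. Likewise $C(x,y)$ and $Z_H(x,y)$ agree at $z$ if $xz\notin\Sigma$. Hence only pairs in $\Sigma$ have runs.

To count the runs, fix $y$ and list all crossings $(x,y)$ in the $<_H$-order of $x$. Let $f_y$ of them be non-full. Split the full ones into groups, starting a new group whenever at least $2D$ non-full crossings intervene. There are at most $1+f_y/(2D)$ groups.

For two consecutive members of a group, the sets $\{x_1,\dots,x_r\}$ share at least $2D$ nodes. Given $z$, one of the shared nodes forms no pair of $\Sigma$ with $z$. So if $z$ belongs to the sets $Z$ of both crossings, their sets $C$ agree at $z$. For fixed $y$ and $z$, each group therefore meets at most one run.

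As there are at most $D$ relevant nodes $z$, the number of runs for fixed $y$ is at most $D+f_y/2$. The same argument, with the sets $\{y_1,\dots,y_r\}$, applies to the runs for fixed $x$. If $f$ is the number of all non-full crossings, there are at most $2Dn+f$ runs altogether.

Edits of types (a) and (b) concern only pairs in $\Sigma$ and non-full crossings, at most twice each. Since $2|\Sigma|\le Dn$, Lemma 3 gives

$$\mathrm{dist}(G,H)\le Dn+2f+2(2Dn+f)\le 5Dn+276Dn=281Dn.\qquad\square$$

### 5.3. Two simple examples

The order $Dn$ in Theorem 4 is optimal. If $G$ is empty and the skeleton of $H$ is $D$-regular, then the edges of $H$ form an admissible set and $\mathrm{dist}(G,H)=Dn/2$.

The second example shows that the bound cannot in general be attained by editing only the pairs in $\Sigma$. Take sets $Y$ and $W$ with $D$ elements each, and $X=\{x_1,\dots,x_m\}$ with $m=n-2D$. Make $X\cup Y$ complete, and join every node of $W$ to those $x_j$ whose index is odd. Orient this graph by the order $W,X,Y$ to get $G$, and by the order $W,Y,X$ to get $H$. In both cases $X$ is ordered by indices.

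The set $\Sigma=\{yz:\ y\in Y,\ z\in W\}$ is admissible by Theorem 1(ii), and each variable lies in at most $D$ of its pairs. Fix $yz\in\Sigma$ and put $S_j=\{y,z,x_1,\dots,x_j\}$. By (1), the values $(c_H-c_G)(S_j)$ for $j=0,\dots,m$ are $0,1,0,1,\dots$

In an expression with pairs in $\Sigma$, only terms with the pair $yz$ contribute to these values. By (2), the contribution of each term changes at most once as $j$ increases. So at least $m$ terms have the pair $yz$.

Every transformation confined to $\Sigma$ therefore makes at least $D^2(n-2D)$ edits. For $n\ge4D$, this exceeds the bound of Theorem 4 by a factor of order $D$.

## 6. Conclusions

A differential imset determines exactly which sets of pairs, and which hereditary classes of scopes, allow one structure to be turned into the other. It determines neither the distance between the structures nor whether they are geometric neighbors. A catalogue such as that of [10] can therefore record the first two features by differential imset alone, but not the last two.

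Let $\ell$ be the least number of terms in a signed sum of elementary imsets equal to $u_G-u_H$. We have shown that $\mathrm{dist}(G,H)/\ell$ can be at least $10/9$. The ratio is bounded when the parent sets are bounded (Corollary 1). It is also bounded when some shortest sum uses each variable in $O(\ell/n)$ pairs (Theorem 4). We have not proved that it is bounded in general.

We also leave open whether $\mathrm{dist}(G,H)=\ell$ whenever some shortest sum uses each pair at most once. The example in Theorem 3 relies on pairs that occur with both signs.
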